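# Effect of fork probability on the shortest transaction-confirmation time of a mining race

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bitcoin queueing model of Kasahara and Kawahara, the confirmation time depends on the distribution of the block-generation time, which is the winning time of a race among independent miners. Concentrating this distribution shortens the wait, but it also causes forks. In this paper, we determine the least variance that such a race can have for a given mean and fork probability. The result covers every bounded propagation-delay distribution, in the limit where the mean block-generation time is long compared with the delay. The extremal distributions are built from the squared Airy function.

We then consider races with i.i.d. rounds that keep the mean of the exponential race and do not exceed its fork probability. In the same limit, the mean confirmation time of uncongested high-fee transactions is at least $0.5828\ldots$ times its value under the exponential race. For low-fee transactions near saturation, the factor is $0.1656\ldots$. Both constants are sharp for constant delay and large blocks. We also characterize the delay distributions that allow no gain, and extend the first bound to stationary adaptive races.

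## 1. Introduction

Bitcoin records payments in blocks, and the right to append a block is decided by a race among miners [1]. A transaction is confirmed when it enters a winning block. Since a block has limited capacity, transactions with high fees are served first, and micro payments bear most of the congestion.

Kasahara and Kawahara [2] described this process as a priority queue with batch service. Their formula for the mean confirmation time allows a general block-generation time. They also modeled that time as the minimum of the miners' independent finishing times, and argued that it is nearly exponential. From their numerical study, they concluded that larger blocks do not solve the problem of long confirmation times.

Their analysis leaves a second parameter free, namely the shape of the block-generation time distribution. A protocol can change it by letting the difficulty depend on the time since the last block. With equally spaced blocks, the uncongested wait would be halved and most of the congestion delay would vanish. However, if the race always ends at the same moment, then all miners finish together and the chain forks. Any gain must therefore be measured at a fixed fork probability.

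In this paper, we find how large the gain can be. We assume that miners start each round together, work independently with hazards proportional to their shares, and learn of a block after a bounded random delay. Let $-a=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$. When the mean block-generation time is long compared with the delay, we obtain the following results.

- We find the whole trade-off curve between variance and fork probability (Theorem 2). A related inequality holds without any limit (Theorem 1).
- Consider i.i.d. rounds with the mean and fork probability of the exponential race. The uncongested high-fee confirmation time is multiplied by at least $\frac12+\frac{2a^6}{27}=0.5828\ldots$, and the low-fee confirmation time near saturation by at least $\frac{4a^6}{27}=0.1656\ldots$. For constant delay and large blocks, one family of races approaches both values (Theorem 4).
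- The high-fee bound persists for stationary races that react to past blocks and to waiting transactions. We also find the sharp constant when the mean block-generation time may be changed (Theorem 5).

Section 2 discusses earlier work, and Section 3 defines the race. Section 4 treats the block-generation time and Section 5 the confirmation time. Section 6 gives numerical values and Section 7 concludes. The proofs are collected in the appendices.

## 2. Related Work

Batch-service models of Bitcoin were developed in [2, 3], and Huberman, Leshno and Moallemi [4] used one to derive equilibrium fees. Seo and Kim [5] extend the fee analysis to general block-generation times and compare distributions numerically. In these studies the distribution is given, and is not optimized under a fork constraint. The connection between propagation delay and forks in the exponential race was studied by Decker and Wattenhofer [6].

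Several protocols reshape the block-generation time. Harding [7] lets the target depend on the elapsed time. Jiang et al. [8] implement general finishing-time distributions with verifiable delay functions. They show that spacing the permitted finishing times lowers the fork rate under a condition on the network, and they leave open the minimum fork rate for a given mean. Theorem 2 answers the continuous-time version of that question to leading order, as one endpoint of the trade-off curve. Bobtail [9] reduces variance by having miners exchange partial proofs. It is not a race of independent clocks, and our bounds do not apply to it.

The closest optimality results come from multiple-access communication. The factor two gained by slotting is classical [10]. For a constant vulnerability window, Shah, Mehta and Yim [11] find the timers that minimize the mean selection time for a given success probability, and show that they are slotted (see also [12]). Our construction borrows slotting from these works. Confirmation times depend on the second moment as well as the mean, and block delays need not be constant. We are not aware of an earlier sharp bound on the variance or the confirmation time under a fork constraint.

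Some of our tools are standard. The functional $K$ in Appendix A is a multiple of the cumulative residual Fisher information [13]. We minimize it by the usual ground-state substitution, which gives Airy functions for a linear potential. The Fourier criterion in Proposition 1 parallels the clustering criterion for bounded pair potentials [14]. The queueing estimates use the moment identity of Kingman and Marshall [15, Section X.2].

## 3. Summary of Mining Model

### 3.1 Mining race

There are $n\ge2$ miners with shares $\alpha_i>0$, where $\sum_i\alpha_i=1$. We put $\kappa=1-\sum_i\alpha_i^2$.

A *rule* is a distribution function $G$ on $[0,\infty)$ with mean $m>0$ and finite variance $\sigma^2$. We write $v=\sigma^2/m^2$. All miners start a round together, and their finishing times $Y_i$ are independent with
$$\Pr\{Y_i>x\}=(1-G(x))^{\alpha_i}.$$
The block-generation time $S=\min_iY_i$ then has distribution $G$. Equal shares give i.i.d. finishing times, as in [2, Appendix B]. Bitcoin corresponds to the *exponential rule*, for which $v=1$.

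We realize the race as
$$Y_i=Q(U_i),\qquad Q(u)=\inf\{x\ge0:\ 1-G(x)\le e^{-u}\},$$
where the $U_i$ are independent exponential variables with rates $\alpha_i$. The winner is the miner with the smallest $U_i$.

### 3.2 Forks and effective delay

Each other miner $j$ hears of the winning block at time $S+\Theta_j$, and produces a *stale block* if $Y_j<S+\Theta_j$. The delays are independent of the $U_i$, but may depend on one another. Each is distributed as a variable $\Theta$ with $0<\Theta\le D$. Put
$$w(x)=\Pr\{\Theta>|x|\},\qquad d=E[\Theta].$$

Let $p$ be the *fork probability*, that is, the probability that a round has a stale block. Let $s\ge p$ be the mean number of stale blocks in a round. Stale blocks are discarded. The shares and the delay distribution stay fixed in all limits below.

For a finite measure $\mu$, let $\mathcal E(\mu)=\iint w(x-x')\,\mu(dx)\mu(dx')$. We define
$$\Delta_\ell=\ell\,\inf\{\mathcal E(\mu):\ \mu\text{ is a probability measure on }[0,\ell)\},\qquad \Delta=\sup_{\ell>0}\Delta_\ell .$$
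We call $\Delta$ the *effective delay*. It measures how often two finishing times collide when the permitted times are arranged as well as possible.

**Proposition 1.** *We have $d\le\Delta\le2d$. If $\Theta=D$ is constant, then $\Delta=\Delta_D=D$. Moreover, $\Delta=2d$ if and only if*
$$E[\sin\omega\Theta]\ge0\quad\text{for all }\omega>0. \tag{1}$$

*Proof.* See Appendix A.1. ∎

For example, (1) holds when $\Theta$ is uniform on $(0,D)$.

## 4. Block-Generation Time Analysis

### 4.1 Variance and stale blocks

**Theorem 1.** *For every rule and every $\ell>0$,*
$$s\,(\sigma+\ell)\ \ge\ \frac{2a^3}{3\sqrt3}\,\kappa\Delta_\ell .$$
*In particular, $s(\sigma+D)\ge0.407\,\kappa D$ when the delay is the constant $D$. The constant $2a^3/(3\sqrt3)$ cannot be increased.*

*Proof.* See Appendix A.3. ∎

### 4.2 The optimal trade-off

We define a function $V$ on $[\frac12,\infty)$. First, set $V(\frac12)=1$ and
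$$V(r)=\frac{4a^6}{27r^2}\qquad\text{for }r\ge\frac{2a^3}{3}=0.7049\ldots \tag{2}$$
The rest of its graph is traced, for $t\ge-a$, by
$$r=\tfrac23I(2y-tI),\qquad V=\frac{2(y-2tI)}{3I^2}-1,\qquad\text{where } y=-\frac{\mathrm{Ai}'(t)}{\mathrm{Ai}(t)},\quad I=y^2-t. \tag{3}$$
Lemma 1 in Appendix A.2 shows that $V$ is well defined, continuous and nonincreasing, and that $V(r)<1$ for $r>\frac12$.

For later use, a *randomized rule* is a race in which the function $Q$ is random and independent of the $U_i$ and the delays. Its $m$, $v$, $p$ and $s$ are computed without conditioning on $Q$, and we require $E[S^2]<\infty$.

**Theorem 2.**

*(a) Consider a sequence of rules, possibly randomized, with $m\to\infty$ and $\limsup mp/(\kappa\Delta)\le r<\infty$. Then $r\ge\frac12$ and $\liminf v\ge V(r)$.*

*(b) Let $r>\frac12$ and $\varepsilon>0$. For every sufficiently large $m$, there is a rule with mean $m$ such that $p\le s\le r\kappa\Delta/m$ and $v\le V(r)+\varepsilon$.*

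*Proof.* See Appendices A.4 and A.5. ∎

Thus the curve is the same whether forks are measured by $p$ or by $s$. Its endpoint shows that the least fork probability at mean $m$ is $(1+o(1))\kappa\Delta/(2m)$.

The rules in (b) have two time scales. On the scale of the delay, the permitted finishing times repeat a pattern that nearly attains $\Delta$. On the scale of $m$, the survival function is a rescaling of $\psi_t^2$ for some real $t$, where
$$\psi_t(x)=\frac{\mathrm{Ai}(\max\{x+t,-a\})}{\mathrm{Ai}(\max\{t,-a\})},\qquad x\ge0. \tag{4}$$
When $t<-a$, each round begins with an interval in which no block can be produced.

## 5. Priority Queueing Analysis

### 5.1 Mean transaction-confirmation time

We use the two-class queue of [2]. High-fee (H) and low-fee (L) transactions arrive in independent Poisson streams with positive rates $\lambda_H$ and $\lambda_L$, whose sum is $\lambda$. Round lengths are i.i.d. with distribution $G$. At the end of a round, up to $b$ of the transactions present are confirmed, class H first. If none is left, the next round starts at the next arrival. As in [2], propagation time is not counted in the confirmation time.

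Let $T_H$, $T_L$ and $T$ be the stationary confirmation times of class H, class L and an arbitrary transaction. Assume $\rho=\lambda m/b<1$, and put
$$\rho_H=\frac{\lambda_Hm}{b},\qquad C(x,v)=\frac{xv+1/b}{2(1-x)},\qquad \theta=\frac{\min\{1,\,b-\lambda m\}}{\lambda m}.$$
The following bounds do not rely on the work-conservation approximation of [2].

**Theorem 3.** *For every rule,*
$$\frac1{1+\theta}\left[\frac{1+v}2+\Big(C(\rho_H,v)-\frac12\Big)^+\right]\le\frac{E[T_H]}m\le\frac{1+v}2+C(\rho_H,v)+\frac1{b\rho_H}. \tag{5}$$
*The same bounds hold for $E[T]$, with $\rho$ in place of $\rho_H$.*

*Proof.* See Appendix B.1. ∎

### 5.2 Largest gain over the exponential rule

Let $\mathcal G_m$ be the set of rules with mean $m$ whose fork probability is at most that of the exponential rule with mean $m$. Let $v_m$ be the infimum of $v$ over $\mathcal G_m$. We write $E_G$ and $E_{\exp}$ for expectations under $G$ and under this exponential rule.

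**Theorem 4.**

*(a) Fix $m$. If $\rho_H\to0$ and $b\rho_H\to\infty$, then, uniformly in the total load $\rho<1$,*
$$\inf_{G\in\mathcal G_m}\frac{E_G[T_H]}{E_{\exp}[T_H]}\to\frac{1+v_m}2 .$$

*(b) Fix $m$, $b$ and $\rho_H$. If $\rho\uparrow1$, then*
$$\inf_{G\in\mathcal G_m}\frac{E_G[T_L]}{E_{\exp}[T_L]}\to\frac{bv_m+1}{b+1}.$$

*(c) As $m\to\infty$,*
$$v_m\to V(d/\Delta)\ \ge\ \frac{4a^6}{27}=0.1656\ldots$$
*Equality holds for constant delay. The limit equals $1$ if and only if (1) holds.*

*Proof.* See Appendix B.2. ∎

### 5.3 Adaptive rules

We now allow the difficulty at each moment to depend on earlier rounds and on all arrivals up to that moment. The variables $U_i$ and the delays are drawn afresh in each round, independently of the arrivals and the past. Rounds follow one another without gaps, so a pause in mining counts as part of a round.

We assume that the sequence of rounds, together with their arrivals, is stationary and ergodic with $E[S^2]<\infty$. We call such a race an *adaptive rule*. The quantities $m$, $v$ and $p$ refer to a typical round, and $E[T_H]$ denotes the long-run average. The block size and the order of service are arbitrary. Define
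$$\gamma=\max_{-a\le t\le0}\frac{2t\,\mathrm{Ai}'(t)}{\mathrm{Ai}(t)}\approx0.4337 .$$

**Theorem 5.** *Consider a sequence of adaptive rules with $p\to0$ and $\lambda_Hm\to\infty$.*

*(a) If $\limsup mp/(\kappa\Delta)\le r<\infty$, then $r\ge\frac12$ and $\liminf E[T_H]/m\ge(1+V(r))/2$.*

*(b) Without this condition, $\liminf p\,E[T_H]\ge\gamma\kappa\Delta$. A sequence of i.i.d. rules with sufficiently large blocks attains this bound.*

*Proof.* See Appendix B.3. ∎

**Remark.** For the uncongested exponential rule, $pE[T_H]\to\kappa d$ by (5) and (13). If only the fork probability is held fixed, the best limiting factor is therefore $\gamma\Delta/d$, which lies between $0.433$ and $0.868$. In this comparison the exponential rule is suboptimal on every network, including those satisfying (1).

## 6. Numerical Examples

### 6.1 Trade-off curve

Table 1 lists values obtained from (2) and (3). The third column is the least uncongested confirmation time in units of $m$. The last column is the product of that time and the fork probability, in units of $\kappa\Delta$.

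**Table 1.** Points on the optimal curve.

| $r$ | $V(r)$ | $(1+V)/2$ | $r(1+V)/2$ |
|---|---|---|---|
| 0.500 | 1.000 | 1.000 | 0.500 |
| 0.517 | 0.721 | 0.860 | 0.444 |
| 0.554 | 0.566 | 0.783 | 0.434 |
| 0.705 | 0.333 | 0.667 | 0.470 |
| 1.000 | 0.166 | 0.583 | 0.583 |
| 2.000 | 0.041 | 0.521 | 1.041 |

For constant delay, the fork probability of the exponential rule corresponds to $r=1$. A simple design with this budget waits for $m/2$ and then runs a slotted race with constant hazard. It has $v=1/4$ in the limit, about 50% above the optimum.

### 6.2 Bitcoin parameters

The values used in [2] are $m=544.09$ s, $b=1750$, $\lambda_H=0.90466$ s$^{-1}$ and $\lambda=0.97275$ s$^{-1}$. With the exponential rule, the analysis there gives $E[T_H]=562.16$ s.

Suppose that the delay is constant. The limiting optimal rule for $r=1$ produces no block during roughly the first 160 s, and its standard deviation is about 221 s. Inserting the limiting value $v=V(1)$ into (5) places $E[T_H]$ between 316 s and 337 s.

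Theorem 1 gives a bound that needs no limit. Take $D=10$ s for illustration. The exponential rule has $s\le\kappa D/m$ by (13). Any rule with the same mean and no more stale blocks thus has $\sigma\ge0.407m-D>211$ s, and (5) gives $E[T_H]>312$ s for every block size at which the queue is stable.

## 7. Conclusion

We studied how far confirmation times in the model of [2] can be shortened by redesigning the mining race without increasing forks. When blocks are rare on the scale of the delay, the delay distribution enters the trade-off only through $\Delta$, and the optimal curve is given by the Airy function. This yields sharp constants for uncongested high-fee transactions and for low-fee transactions near saturation.

At intermediate loads, the bounds in (5) leave a gap of up to about half a block interval. The low-fee bound is proved only for i.i.d. rounds. Our constructions also assume that miners follow the rule with a common clock, and we have not studied how to enforce it.

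## Appendix A. Proofs for the Block-Generation Time

Partition the line into half-open cells of length $\ell$, and let a probability measure $\mu$ give them masses $\mu_k$. Dropping the pairs that lie in different cells gives
$$\mathcal E(\mu)\ge\frac{\Delta_\ell}{\ell}\sum_k\mu_k^2. \tag{6}$$
By the Cauchy–Schwarz inequality, it follows that $\Delta_{k\ell}\ge\Delta_\ell$ for integers $k\ge1$, and that
$$\mathcal E(\mu)\ge\frac{\Delta_\ell}{z+\ell}\quad\text{if $\mu$ is carried by a closed interval of length $z$.} \tag{7}$$

### A.1 Proof of Proposition 1

Let $\mu$ be a probability measure on $[0,\ell)$. Conditioning on $\Theta$ and using cells of length $\Theta$, we obtain
$$\mathcal E(\mu)\ge E\big[1/\lceil\ell/\Theta\rceil\big]\ge d/(\ell+D).$$
Hence $\Delta_\ell>0$ and $\Delta\ge d$. The uniform measure has $\mathcal E\le 2d/\ell$, so $\Delta\le2d$.

If $\Theta=D$, then $\Delta_D=D$ directly. Equal atoms at the multiples of $D$ in $[0,\ell)$ give $\Delta_\ell\le D$ for every $\ell$.

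The Fourier transform of $w$ is $\hat w(\omega)=2E[\sin\omega\Theta]/\omega$. Suppose that $\hat w(\omega)<0$ for some $\omega>0$. Let $\mu_\ell$ have density proportional to $1+\cos\omega x$ on $[0,\ell)$. Then $\ell\mathcal E(\mu_\ell)\to2d+\hat w(\omega)/2$ as $\ell\to\infty$. Since $\Delta_\ell\le\Delta_{k\ell}$ for all $k$, we get $\Delta<2d$.

Suppose instead that $\hat w\ge0$. As $w$ is bounded, integrable and continuous at $0$, the function $\hat w$ is integrable. So $w$ agrees almost everywhere with its continuous inverse transform, and by monotonicity on each half-line it agrees everywhere. The bilinear form associated with $\mathcal E$ is therefore positive semidefinite.

Let $\nu$ be Lebesgue measure on $[-D,\ell+D]$. The form equals $2d$ at $(\mu,\nu)$, and $\mathcal E(\nu)\le2d(\ell+2D)$. The Cauchy–Schwarz inequality gives $\mathcal E(\mu)\ge2d/(\ell+2D)$, so $\Delta=2d$. ∎

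### A.2 A variational lemma

A *profile* is a nonincreasing, locally absolutely continuous function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ for which
$$I_0=\int_0^\infty\psi^2dx,\qquad I_1=\int_0^\infty x\psi^2dx,\qquad K=\int_0^\infty(\psi')^2dx$$
are finite. The distribution with survival function $\psi^2$ has mean $I_0$ and variance $\sigma(\psi)^2=2I_1-I_0^2$. Put
$$r(\psi)=2KI_0,\qquad v(\psi)=2I_1/I_0^2-1.$$
Both are invariant under rescaling of $x$.

**Lemma 1.** *Every profile has $r(\psi)\ge\frac12$. For $r\ge\frac12$,*
$$\min\{v(\psi):\ r(\psi)\le r\}=V(r).$$
*The function $V$ is continuous and nonincreasing, and $V(r)<1$ for $r>\frac12$. Every $r>\frac12$ equals $r(\psi_t)$ for some $t$, and this $\psi_t$ attains the minimum. Furthermore,*
$$K\sigma(\psi)\ge\frac{a^3}{3\sqrt3}\ \text{ for every profile},\qquad \min_{r\ge1/2}\frac{r(1+V(r))}2=\gamma. \tag{8}$$

*Proof.* We use the following standard facts [16, Chapter 9]: $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$; the function $\mathrm{Ai}$ is positive and decreasing on $[-a,\infty)$; and $-\mathrm{Ai}'(x)/\mathrm{Ai}(x)\sim\sqrt x$ as $x\to\infty$.

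*Step 1: the endpoint.* We have $1=-2\int\psi\psi'\le2\sqrt{KI_0}$. So $r(\psi)\ge\frac12$, with equality exactly for exponential profiles, which have $v=1$.

*Step 2: optimality of $\psi_t$.* Let $g=-\psi_t'/\psi_t$. This function is continuous and piecewise smooth, and
$$g'=g^2-(x+t)\mathbf 1_{\{x+t>-a\}}.$$
For any profile, $g\psi^2\to0$ at infinity, because $g=O(\sqrt x)$ and $x^2\psi^2\to0$. Expanding $(\psi'+g\psi)^2$ and integrating $g\,(\psi^2)'$ by parts gives
$$K+I_1+tI_0=g(0)+\int_0^\infty(\psi'+g\psi)^2dx+\int_{\{x\ge0:\ x+t\le-a\}}(x+t)\psi^2dx. \tag{9}$$
The first integral vanishes only for $\psi=\psi_t$. The second is also minimized by $\psi_t$, since $x+t<0$ and $\psi\le1=\psi_t$ on its domain. Thus $\psi_t$ is the unique minimizer of the left-hand side.

Now let $r(\psi)\le r(\psi_t)$, and rescale $\psi$ so that $I_0(\psi)=I_0(\psi_t)$. Then $K(\psi)\le K(\psi_t)$, and so $I_1(\psi)\ge I_1(\psi_t)$. This proves $v(\psi)\ge v(\psi_t)$, with equality only for rescalings of $\psi_t$. Taking $\psi$ exponential shows that $v(\psi_t)<1$.

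*Step 3: evaluation.* Let $t\ge-a$ and $y=-\mathrm{Ai}'(t)/\mathrm{Ai}(t)$. Put $\Phi(x)=x\mathrm{Ai}^2-(\mathrm{Ai}')^2$. Integrating the identities
$$\Phi'=\mathrm{Ai}^2,\qquad(\mathrm{Ai}\,\mathrm{Ai}')'=(\mathrm{Ai}')^2+x\mathrm{Ai}^2,\qquad(x\Phi)'=2x\mathrm{Ai}^2-(\mathrm{Ai}')^2$$
over $[t,\infty)$, we find for $\psi_t$ that
$$I_0=y^2-t,\qquad K=\frac{2y-tI_0}3,\qquad I_1=\frac{y-2tI_0}3. \tag{10}$$
This gives (3).

At $t=-a$ we have $I_0=a$ and $K=\sigma^2=a^2/3$. Decreasing $t$ further only shifts the distribution. So for $t\le-a$ we have $I_0=-t$ and $K=\sigma^2=a^2/3$, which gives (2).

*Step 4: range and continuity.* The quantities $r(\psi_t)$ and $v(\psi_t)$ are continuous in $t$. As $t\to-\infty$, they tend to $\infty$ and $0$.

As $t\to\infty$, the ratio $g(x/\sqrt t)/\sqrt t$ tends to $1$ pointwise and eventually lies in $[\frac12,2(1+x)]$ for all $x\ge0$. Dominated convergence, applied to $\psi_t(x/\sqrt t)$, gives $r(\psi_t)\to\frac12$ and $v(\psi_t)\to1$.

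Hence every $r>\frac12$ occurs. The minimum is a nonincreasing function of $r$ with range $(0,1]$, so it is continuous.

*Step 5: proof of (8).* Shifting a distribution to the right preserves $K$ and $\sigma$ and makes $r(\psi)$ as large as we wish. After such a shift, (2) gives $4K^2\sigma^2=r(\psi)^2v(\psi)\ge4a^6/27$.

The second minimum in (8) is the minimum of $2KI_1/I_0$ over all profiles. Let $t$ maximize $-ty$ on $[-a,0]$. This point is interior, since $-ty$ is positive inside the interval and vanishes at its ends. Rescale any profile so that $I_1=-tI_0$. Then (9) gives $K\ge y$, and so $2KI_1/I_0\ge-2ty=\gamma$.

Since $dy/dt=y^2-t$, the maximizer satisfies $y+tI_0(\psi_t)=0$. By (10), $\psi_t$ then has $K=I_1=y$, and it attains equality. ∎

### A.3 Proof of Theorem 1

The variable $U=\min_iU_i$ is exponential with rate $1$. It is independent of the identity of the winner and of the differences $U_j-U$. Miner $j$ loses with probability $1-\alpha_j$, and in that case $U_j-U$ is exponential with rate $\alpha_j$. Therefore
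$$s=\iint_{0<u<u'}e^{-u}k(u'-u)\,w\big(Q(u')-Q(u)\big)\,du\,du',\qquad k(z)=\sum_j\alpha_j(1-\alpha_j)e^{-\alpha_jz}. \tag{11}$$
Clearly $k\le\kappa$. We also have
$$\sum_j\alpha_j^2(1-\alpha_j)=\frac12\sum_{i\ne j}\alpha_i\alpha_j(\alpha_i+\alpha_j)\le\frac\kappa2 .$$
Jensen's inequality with weights $\alpha_j(1-\alpha_j)/\kappa$ now gives $k(z)\ge\kappa e^{-z/2}$.

Let $Z$ and $Z'$ be independent, each obtained by applying $Q$ to an exponential variable of rate $\frac12$. Let $\nu$ be their common law. Then $\min\{Z,Z'\}$ has distribution $G$, and (11) yields
$$s\ge\kappa\iint_{0<u<u'}e^{-(u+u')/2}\,w\big(Q(u')-Q(u)\big)\,du\,du'=2\kappa\,\mathcal E(\nu).$$

Replace $Z$ and $Z'$, independently, by uniform points $\tilde Z$ and $\tilde Z'$ of the cells $[j\ell,(j+1)\ell)$ that contain them. The minimum moves by at most $\ell$. Hence $\psi(x)=\Pr\{\tilde Z>x\}$ is a profile with $\sigma(\psi)\le\sigma+\ell$ and $K=\sum_j\nu_j^2/\ell$. By (6) and (8),
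$$s\ge2\kappa\Delta_\ell K\ge\frac{2a^3}{3\sqrt3}\cdot\frac{\kappa\Delta_\ell}{\sigma+\ell}.$$

For sharpness, take $r=1$ in Theorem 2(b), which is proved independently below. For each fixed $\ell$, those rules satisfy $\limsup s(\sigma+\ell)\le\kappa\Delta\sqrt{V(1)+\varepsilon}$. Here $\sqrt{V(1)}=2a^3/(3\sqrt3)$, and $\Delta_\ell$ can be made arbitrarily close to $\Delta$. ∎

### A.4 Proof of Theorem 2(a)

A rule may occasionally create many stale blocks at once, so a lower bound on $s$ does not bound $p$. We use a different smoothing, in the variable $u$.

**Lemma 2.** *For every randomized rule and all $\ell,\eta>0$, there are a profile $\psi$ and a variable $\tilde S$ with survival function $\psi^2$ such that*
$$K\le\frac{e^\eta p}{2\kappa\Delta_\ell},\qquad\|\tilde S-S\|_q\le(2\sinh\eta)^{1/q}\|S\|_q+\frac{2\ell}\eta\quad(q=1,2).$$

*Proof.* First let $Q$ be deterministic. The gap between the two smallest $U_i$ has density
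$$\sum_i\alpha_i(1-\alpha_i)e^{-(1-\alpha_i)z}\ge\kappa e^{-z}.$$
A fork occurs whenever the runner-up produces a stale block. Hence
$$p\ge\kappa\iint_{0<u<u'}e^{-u'}w\big(Q(u')-Q(u)\big)\,du\,du'. \tag{12}$$

Let $z_j=Q((j+1)\eta)-Q(j\eta)$. In (12), keep only the pairs that lie in a common interval $[j\eta,(j+1)\eta)$. Applying (7) to the image under $Q$ of the uniform law on that interval gives
$$p\ge\frac{\kappa\Delta_\ell}2\sum_{j\ge0}e^{-(j+1)\eta}\frac{\eta^2}{z_j+\ell}.$$

Let $\hat Q$ interpolate $Q$ linearly between the points $j\eta$, and set
$$\tilde Q(u)=\hat Q(u)+\ell u/\eta,\qquad \tilde S=\tilde Q(U),\qquad \psi=\exp(-\tilde Q^{-1}/2).$$
The slope of $\tilde Q$ on the $j$th interval is $(z_j+\ell)/\eta$. A change of variable gives
$$K=\frac14\int_0^\infty\frac{e^{-u}}{\tilde Q'(u)}\,du\le\frac14\sum_{j\ge0}e^{-j\eta}\frac{\eta^2}{z_j+\ell}\le\frac{e^\eta p}{2\kappa\Delta_\ell}.$$

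Extend $Q$ by zero to negative arguments. Both $Q(u)$ and $\hat Q(u)$ lie between $Q(u-\eta)$ and $Q(u+\eta)$. Therefore
$$E|\hat Q(U)-Q(U)|^q\le E[Q(U+\eta)^q]-E[Q(U-\eta)^q]\le(e^\eta-e^{-\eta})E[S^q].$$
Since $\|U\|_q\le2$, the norm bound follows. It also shows that $I_0$ and $I_1$ are finite.

For random $Q$, carry out this construction conditionally on $Q$, obtaining $\psi_Q$. The last display can be averaged over $Q$. The unconditional profile is $\psi(x)=\|\psi_Q(x)\|_2$, and Minkowski's inequality gives
$$|\psi(x')-\psi(x)|\le\int_x^{x'}\|\psi_Q'(z)\|_2\,dz\qquad(x<x').$$
So $\psi$ is locally absolutely continuous and $K(\psi)\le E[K(\psi_Q)]$, as required. ∎

We now prove part (a). By Lemmas 1 and 2,
$$\frac12\le r(\psi)\le\frac{e^\eta p}{\kappa\Delta_\ell}\Big((1+2\sinh\eta)m+\frac{2\ell}\eta\Big).$$
We note for later that this forces $m\to\infty$ whenever $p\to0$. Along the given sequence, it yields
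$$\tfrac12\le\limsup r(\psi)\le r':=re^\eta(1+2\sinh\eta)\Delta/\Delta_\ell .$$
Letting $\eta\to0$ and $\Delta_\ell\to\Delta$ proves $r\ge\frac12$.

If $\liminf v=\infty$, nothing remains to be shown. Otherwise, pass to a subsequence that attains the lower limit. On it, $\|S\|_2\le cm$ for some constant $c$. Lemma 1 gives $\sigma(\psi)\ge E[\tilde S]\sqrt{V(r(\psi))}$. For small $\eta$, the norm bounds of Lemma 2 then imply
$$\liminf\sqrt v\ge(1-2\sinh\eta)\sqrt{V(r')}-c\sqrt{2\sinh\eta}.$$
Let $\eta\to0$ and $\Delta_\ell\to\Delta$ again, and use the continuity of $V$. ∎

### A.5 Proof of Theorem 2(b)

By Lemma 1, we can choose $t$ with $r(\psi_t)<r$ and $v(\psi_t)<V(r)+\varepsilon$. Since $\Delta_\ell\le\Delta$, we can choose a large $\ell$ and a probability measure $\mu$ on $[0,\ell)$ such that
$$\tau\,\mathcal E(\mu)\,r(\psi_t)<r\Delta,\qquad\text{where }\tau=\ell+D.$$

Let $I_0$ and $K$ refer to $\psi_t$. For $m>\tau$, put
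$$\Lambda=-2\log\psi_t,\qquad M=\frac{m-\tau}{I_0},\qquad\delta=\frac\tau M,\qquad q_j=\Lambda((j+1)\delta)-\Lambda(j\delta).$$
Define a rule by
$$1-G(x)=\exp\Big(-\sum_{j\ge0}q_j\,\mu\big((-\infty,x-j\tau]\big)\Big).$$
Its function $Q$ maps Lebesgue measure on $(\Lambda(j\delta),\Lambda((j+1)\delta))$ to $q_j\mu$, translated by $j\tau$.

Different translates are at least $D$ apart, so they do not interact in (11). Using $k\le\kappa$, we obtain, as $m\to\infty$,
$$s\le\frac\kappa2\mathcal E(\mu)\sum_{j\ge0}\psi_t(j\delta)^2q_j^2=\frac\kappa2\mathcal E(\mu)\,\delta\,(4K+o(1))=\frac{\kappa\tau\mathcal E(\mu)}m\big(r(\psi_t)+o(1)\big).$$
The middle step is the convergence of a Riemann sum to $\int\psi_t^2(\Lambda')^2dx=4K$. Dominated convergence applies because $\Lambda'$ is continuous with $\Lambda'=O(1+\sqrt x)$, while $\psi_t$ decays faster than exponentially. Thus $s\le r\kappa\Delta/m$ for large $m$.

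Almost surely, $Q(U)$ and $M\Lambda^{-1}(U)$ lie in a common interval $[j\tau,(j+1)\tau]$. So the mean of $G$ lies in $[m-2\tau,m]$, and its standard deviation is at most $M\sigma(\psi_t)+\tau$. Shift $G$ to the right so that its mean is exactly $m$. This changes neither $s$ nor $\sigma$, and we obtain $\limsup v\le v(\psi_t)<V(r)+\varepsilon$. ∎

## Appendix B. Proofs for the Transaction-Confirmation Time

### B.1 Proof of Theorem 3

Start the system empty. Let $X_j$ be the number of transactions at the start of round $j$, and let $N_j$ be the number that arrive during it. Then $X_{j+1}=\max\{X_j+N_j-b,1\}$. So $W_j=X_j-1$ obeys Lindley's recursion
$$W_{j+1}=(W_j+N_j-b)^+ .$$

Put $J_j=(b-W_j-N_j)^+$ and $\beta=b-\lambda m>0$. The $N_j$ are i.i.d. with variance $\lambda m+\lambda^2\sigma^2$. For Lindley's recursion with negative drift and finite variance, the stationary variables satisfy [15, Section X.2]
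$$E[J]=\beta,\qquad E[W]=\frac{\mathrm{Var}(N)+\beta^2-E[J^2]}{2\beta}.$$
Since $0\le J\le b$, we have $\beta^2\le E[J^2]\le b\beta$. Hence
$$\Big(C(\rho,v)-\frac12\Big)^+\le\frac{E[W]}{\lambda m}\le C(\rho,v).$$

An idle period follows round $j$ exactly when $J_j\ge1$. Its stationary probability $p_0$ is therefore at most $\min\{1,\beta\}$. A round and its possible idle period last $m+p_0/\lambda$ on average. During this time, the mean area under the number of transactions is $mE[X]+\lambda E[S^2]/2$. Little's law gives
$$\Big(1+\frac{p_0}{\lambda m}\Big)\frac{E[T]}m=\frac{1+v}2+\frac{E[X]}{\lambda m}.$$
As $0\le p_0/(\lambda m)\le\theta$ and $X=W+1$, the bounds for $E[T]$ follow.

For class H, define $X_j^H$ and $N_j^H$ in the same way. Let $W_j^H$ obey Lindley's recursion with increments $N_j^H-b$, starting from zero. We claim that
$$W_j^H\le X_j^H\le W_j^H+1.$$
This holds in the first round. If no idle period follows round $j$, both variables are updated by the same nondecreasing 1-Lipschitz map. If an idle period follows, then $W_j^H+N_j^H\le X_j^H+N_j^H\le b$, so $W_{j+1}^H=0$, while $X_{j+1}^H\in\{0,1\}$. The claim follows by induction.

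The same area computation now gives
$$\Big(1+\frac{p_0}{\lambda m}\Big)\frac{E[T_H]}m=\frac{1+v}2+\frac{E[X^H]}{\lambda_Hm}.$$
The bounds on $E[W]$ apply to $W^H$ with $\lambda_H$ in place of $\lambda$, and (5) follows. ∎

### B.2 Proof of Theorem 4

(a) We have $\theta\le1/(b\rho_H)$ and $v_m\le1$. By (5),
$$\frac{1+v_m}{2\,(1+1/(b\rho_H))}\le\inf_{G\in\mathcal G_m}\frac{E_G[T_H]}m\le\frac{1+v_m}2+C(\rho_H,v_m)+\frac1{b\rho_H}.$$
Both sides tend to $(1+v_m)/2$ and do not involve $\rho$. In the same way, $E_{\exp}[T_H]/m\to1$.

(b) We use the identity $(\rho-\rho_H)E[T_L]=\rho E[T]-\rho_HE[T_H]$. Since $1/(1+\theta)\ge\rho$, Theorem 3 gives $E[T]/m\ge\rho\,C(\rho,v)$. Together with the upper bounds of that theorem, this yields
$$\rho^2C(\rho,v)-c(1+v)\le(\rho-\rho_H)\frac{E[T_L]}m\le C(\rho,v)+c(1+v),$$
where $c$ depends only on $b$ and $\rho_H$.

For $\rho$ close to $1$, both bounds are increasing affine functions of $v$. We may therefore take the infimum over $\mathcal G_m$ by putting $v=v_m$. Thus
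$$(1-\rho)\inf_{G\in\mathcal G_m}E_G[T_L]\to\frac{m(v_m+1/b)}{2(1-\rho_H)}.$$
For the exponential rule the same limit holds with $1$ in place of $v_m$. Dividing proves (b).

(c) The exponential rule has $Q(u)=mu$. From (11) and (12),
$$e^{-D/m}\,\frac{\kappa d}m\le p\le s\le\frac{\kappa d}m. \tag{13}$$
Theorem 2(a) therefore gives $\liminf v_m\ge V(d/\Delta)$.

If $d/\Delta=\frac12$, the matching upper bound is $v_m\le1$. Otherwise, take $\frac12<r<d/\Delta$. By (13), the rules of Theorem 2(b) belong to $\mathcal G_m$ for large $m$. Hence $\limsup v_m\le V(r)$, and we let $r\uparrow d/\Delta$.

The remaining assertions follow from Proposition 1 and Lemma 1, because $\frac12\le d/\Delta\le1$ and $V(1)=4a^6/27$. ∎

### B.3 Proof of Theorem 5

In a typical round, $Q$ is determined by the past and the arrival process. Both are independent of the $U_i$ and the delays of that round, so the round is a randomized rule. As noted in Appendix A.4, $p\to0$ implies $m\to\infty$.

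Let $N(x)$ count the H arrivals in the first $x$ time units of the round. None of them is confirmed before time $S$, so their total waiting time is at least
$$SN(S)-\int_{(0,S]}x\,dN(x).$$
The variable $S$ is a stopping time for the filtration generated by the past, the $U_i$ and the arrivals. In this filtration $N$ is a Poisson process. The compensation formula and Wald's identities give
$$E\int_{(0,S]}x\,dN(x)=\frac{\lambda_HE[S^2]}2,\qquad E[N(S)]=E\big[(N(S)-\lambda_HS)^2\big]=\lambda_Hm.$$
By the Cauchy–Schwarz inequality, $E[SN(S)]\ge\lambda_HE[S^2]-\sqrt{\lambda_Hm\,E[S^2]}$.

Put $R=E[S^2]/(2m)=m(1+v)/2$, so that $R\ge m/2$. By the ergodic theorem, we may divide the mean total wait by the mean number $\lambda_Hm$ of arrivals in a round. This gives
$$E[T_H]\ge R-\sqrt{2R/\lambda_H}\ge\frac{m(1+v)}2\Big(1-\frac2{\sqrt{\lambda_Hm}}\Big). \tag{14}$$
Part (a) follows from (14) and Theorem 2(a).

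For (b), pass to a subsequence on which $pE[T_H]$ tends to its lower limit and $mp/(\kappa\Delta)$ tends to some $r\in[\frac12,\infty]$. If $r=\infty$, then (14) gives $pE[T_H]\to\infty$. Otherwise, part (a) and (8) give
$$\lim\frac{pE[T_H]}{\kappa\Delta}\ge\frac{r(1+V(r))}2\ge\gamma .$$

Finally, let $r>\frac12$ be the minimizer found in Step 5 of Lemma 1. Take the rules of Theorem 2(b) with $m\to\infty$ and $\varepsilon\to0$. Keep the arrival rates fixed, and choose $b$ so that $\rho\to0$. Then (5) gives
$$\limsup pE[T_H]\le\kappa\Delta\,\frac{r(1+V(r))}2=\gamma\kappa\Delta .\qquad∎$$
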